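# A Short Proof of Convergence of the Method of Feedback Functions for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the theorem of Umnov and Umnov on the method of feedback functions. For a pair of dual linear programs with finite optimal values, the saddle value of the modified Lagrangian tends to the optimal value, and the saddle point tends to the optimal pair if this pair is unique. The proof rests on one skew-symmetry identity. It applies to feedback functions $\tau\Psi(s)$, where $\Psi$ maps $(0,+\infty)$ onto the real line, $\Psi'$ is continuous and positive, and $s\Psi(s)$ has a finite limit at zero. This class is wider than the original one. For the same class, the saddle point is shown to converge even if the optimal pair is not unique.

**Keywords:** linear program, feedback functions, modified Lagrangian function, saddle trajectory, regularization

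## 1. INTRODUCTION

We consider a linear program together with its dual. The method of feedbacks, proposed by Umnov and Umnov [1] and also applied to parametric problems [2], replaces their optimality conditions by smooth equations with a parameter $\tau>0$. The main result of [1] is Theorem 3.8, which justifies the passage to the limit $\tau\to+0$ when the optimal values are finite.

The proof in [1] computes a minimax and a maximin, decouples the equations to bound each coordinate, evaluates a Jacobian by Schur complements, and then argues that the trajectory has a limit. We replace these steps by identity (3.1) and a one-variable estimate. The resulting proof, including the solvability of the equations, consists of Lemma 3.1 and Theorems 3.1 and 3.2. It uses only calculus and the duality theorem of linear programming.

The devices employed are classical. The skew-symmetric form of a dual pair can be found in [3], and solving an equation by minimizing its residual is standard [4]. Pairing a regularized equation with the deviation from an exact solution is the argument of Tikhonov regularization for monotone operators [5]. Arguments of this kind were used for central paths in [6] and, with general barriers, in [7]. Other closely related constructions are the regularized central path [8] and Lagrangians with barrier terms [9, 10]. Our contribution is to reduce the theorem of [1] to these devices under one condition on the feedback function. We need neither strictly feasible points nor a regularizer that is finite at the solution.

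## 2. THE METHOD OF FEEDBACKS AND ITS ASSUMPTIONS

Let $A$ be an $m\times n$ matrix, $b\in E^m$, and $c\in E^n$. The unknown vectors $x\in E^n$ and $\Lambda\in E^m$ have components $\xi_j$ and $\lambda_i$. Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm.

1. *Primal* problem:
$$\text{maximize } F(x)=\langle c,x\rangle\quad\text{subject to}\quad x\ge0,\quad Ax\le b. \tag{2.1}$$

2. *Dual* problem:
$$\text{minimize } G(\Lambda)=\langle b,\Lambda\rangle\quad\text{subject to}\quad \Lambda\ge0,\quad A^{\mathrm T}\Lambda\ge c. \tag{2.2}$$

The pair is called *proper* if both optimal values $F^*$ and $G^*$ are finite. The duality theorem [3] states that both values are then attained and $F^*=G^*$.

In [1], the method is generated by a twice continuously differentiable penalty function $P(\tau,s)$, $\tau>0$, $s\in\mathbb R$. Theorem 3.8 of that paper assumes that
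$$
\begin{gathered}
P\ge0,\qquad \frac{\partial P}{\partial s}=\Phi\Big(\frac s\tau\Big)>0,\qquad \frac{\partial^2P}{\partial s^2}>0,\\
\lim_{\tau\to+0}P(\tau,s)=+\infty\ \text{ for } s>0,\qquad \lim_{\tau\to+0}P(\tau,s)=0\ \text{ for } s<0
\end{gathered}\tag{2.3}
$$
(conditions (2.4) and (3.14) in [1]). The *feedback function* is the inverse of $\partial P/\partial s$ with respect to $s$. It equals $Q(\tau,s)=\tau\Psi(s)$, where $\Psi=\Phi^{-1}$.

We work with $\Psi$ directly and assume only that
$$
\begin{cases}
\text{1. } \Psi \text{ maps } (0,+\infty) \text{ onto } \mathbb R, \text{ and } \Psi' \text{ is continuous and positive;}\\
\text{2. the limit } \kappa=-\lim\limits_{s\to+0}s\Psi(s) \text{ exists and is finite.}
\end{cases}\tag{2.4}
$$

Conditions (2.3) imply (2.4) with $\kappa=0$. Indeed, $\Phi$ is unbounded above, since otherwise $P(\tau,1)-P(\tau,-1)\le2\sup\Phi$ would contradict the limits in (2.3). The increasing nonnegative function $P(1,\cdot)$ has a finite limit at $-\infty$, so
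$$0<\tfrac12|u|\Phi(u)\le P(1,u/2)-P(1,u)\to0\quad\text{as } u\to-\infty .$$
Hence $\Phi$ maps $\mathbb R$ onto $(0,+\infty)$, and $s\Psi(s)=u\Phi(u)\to0$ as $s=\Phi(u)\to+0$.

**Example 1.** The computations in [1] use $\Psi(s)=\ln s$ and $\Psi(s)=\frac12(s-1/s)$. Both functions satisfy (2.4). The second has $\kappa=\frac12$, so it cannot be obtained from (2.3).

Let $a$ be the zero of $\Psi$, and put $r(s)=\int_a^s\Psi(u)\,du$. This function is nonnegative and strictly convex. The modified Lagrangian of [1] is
$$U(\tau,x,\Lambda)=F(x)+\langle\Lambda,b-Ax\rangle-\tau\sum_{j=1}^n r(\xi_j)+\tau\sum_{i=1}^m r(\lambda_i). \tag{2.5}$$
It is concave in $x>0$ and convex in $\Lambda>0$. Its saddle points are therefore its stationary points, that is, the positive solutions of
$$A^{\mathrm T}\Lambda-c=-\tau\Psi(x),\qquad b-Ax=-\tau\Psi(\Lambda), \tag{2.6}$$
where $\Psi$ acts on each component. This is system (2.7) of [1].

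## 3. PROOF OF CONVERGENCE OF THE METHOD OF FEEDBACKS

Conditions (2.4) are assumed throughout, except in Example 2. Put $N=n+m$ and
$$z=\begin{pmatrix}x\\ \Lambda\end{pmatrix},\qquad M=\begin{pmatrix}0&A^{\mathrm T}\\-A&0\end{pmatrix},\qquad q=\begin{pmatrix}-c\\ b\end{pmatrix},\qquad W(z)=Mz+q .$$
Since $M$ is skew-symmetric,
$$\langle z-y,\,W(z)-W(y)\rangle=0\qquad\forall y,z\in E^N. \tag{3.1}$$
In particular, $\langle z,W(z)\rangle=\langle z,q\rangle=G(\Lambda)-F(x)$. By duality, the set of optimal pairs is
$$Z^*=\{z:\ z\ge0,\ \ W(z)\ge0,\ \ \langle z,W(z)\rangle=0\},$$
and it is nonempty exactly in the proper case. System (2.6) becomes
$$W(z)+\tau\Psi(z)=0,\qquad z>0. \tag{3.2}$$

**Lemma 3.1.** *For any vector $y\ge0$ and any number $C$, the set of $z>0$ satisfying $\langle z-y,\Psi(z)\rangle\le C\sum_k z_k$ is bounded.*

**Proof.** The inequality reads $\sum_k\varphi_k(z_k)\le0$, where $\varphi_k(s)=(s-y_k)\Psi(s)-Cs$. Each $\varphi_k$ is continuous and tends to $+\infty$ as $s\to+\infty$. It is bounded below near zero, because $s\Psi(s)$ is bounded there and $-y_k\Psi(s)\ge0$. Thus all terms of the sum are bounded below. Each term is then bounded above, and so is each $z_k$. ∎

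**Theorem 3.1.** *For any pair (2.1), (2.2) and any $\tau>0$, system (3.2) has exactly one solution.*

**Proof.** 1. Let $H(z)=W(z)+\tau\Psi(z)$. Take a nonempty set $S=\{z>0:|H(z)|\le C\}$. On this set,
$$\tau\langle z,\Psi(z)\rangle=\langle z,H(z)-q\rangle\le(C+|q|)\sum_k z_k ,$$
so $S$ is bounded by Lemma 3.1 with $y=0$. Then $\tau\Psi(z)=H(z)-W(z)$ is bounded on $S$, which keeps the components of $z$ away from zero. Hence $S$ is compact, and $|H|^2$ attains its minimum over the open orthant.

At the minimum point, $J^{\mathrm T}H=0$, where $J=M+\tau\operatorname{diag}\Psi'(z_k)$ is the Jacobian matrix of $H$. This matrix is nonsingular, since $\langle v,Jv\rangle=\tau\sum_k\Psi'(z_k)v_k^2>0$ for $v\ne0$. Therefore $H=0$.

2. If $y$ and $z$ both solve (3.2), then (3.1) gives $\langle z-y,\Psi(z)-\Psi(y)\rangle=0$. Since $\Psi$ is strictly increasing, $y=z$. ∎

**Definition.** Following [1], the solution $\bar z(\tau)=(\bar x(\tau),\bar\Lambda(\tau))$ of (3.2), as a function of $\tau>0$, is called the *saddle trajectory*.

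The next statement contains Theorem 3.8 of [1].

**Theorem 3.2.** *Let $\Psi$ satisfy (2.4), and let the pair (2.1), (2.2) be proper. Then the saddle trajectory is bounded on $\tau>0$, all its limit points as $\tau\to+0$ are optimal pairs, and*
$$\lim_{\tau\to+0}U(\tau,\bar x(\tau),\bar\Lambda(\tau))=F^*=G^*. \tag{3.3}$$
*If the optimal pair $(x^*,\Lambda^*)$ is unique, then also*
$$\lim_{\tau\to+0}\bar x(\tau)=x^*,\qquad\lim_{\tau\to+0}\bar\Lambda(\tau)=\Lambda^*. \tag{3.4}$$

**Proof.** Write $z=\bar z(\tau)$ and $w=W(z)=-\tau\Psi(z)$.

1. Take any $z^*\in Z^*$. Identity (3.1) with $y=z^*$, together with $\langle z^*,W(z^*)\rangle=0$, gives
$$\tau\langle z-z^*,\Psi(z)\rangle=-\langle z,W(z^*)\rangle\le0. \tag{3.5}$$
By Lemma 3.1 with $C=0$, there is a constant $D$ such that $z_k\le D$ for all $k$ and all $\tau>0$. In particular, $w=W(z)$ is bounded.

2. The function $s\Psi(s)$ is bounded on $(0,D]$. Hence
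$$w_k\ge-\tau\Psi(D),\qquad z_kw_k=-\tau z_k\Psi(z_k)=O(\tau). \tag{3.6}$$
Every limit point of $z$ as $\tau\to+0$ therefore belongs to $Z^*$. Since $z$ is bounded, this proves (3.4) and shows that $F(\bar x(\tau))\to F^*$.

3. By (2.5), on the trajectory we have
$$|U-F|\le\sum_k\big(|z_kw_k|+\tau r(z_k)\big).$$
In view of (3.6), it remains to show that $\tau r(z_k)\to0$. For any fixed $\varepsilon>0$, the convexity of $r$ gives
$$0\le\tau r(z_k)\le\tau r(\varepsilon)+\tau(z_k-\varepsilon)\Psi(z_k)=\tau r(\varepsilon)-z_kw_k+\varepsilon w_k .$$
The upper limit of the right-hand side as $\tau\to+0$ is at most $\varepsilon\sup_\tau|w_k|$. Since $\varepsilon$ is arbitrary, (3.3) follows. ∎

This completes the proof of the main theorem. The remaining statements are complements to it.

Several intermediate results of [1] have been obtained along the way. Theorem 3.5 of [1] is the bound in item 1, and Theorem 3.7 follows from (3.6). Theorem 3.6, on the smoothness of $\bar z(\tau)$, follows from the nonsingularity of $J$ and the implicit function theorem. For an improper pair, $|\bar z(\tau)|\to+\infty$ as $\tau\to+0$, because item 2 applied to a bounded subsequence would produce a point of $Z^*$.

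Corollary 3.1 of [1] asserts that the trajectory converges even if the optimal pair is not unique. It is deduced there from boundedness and continuous differentiability, which do not suffice, as $\sin(1/\tau)$ shows. The assertion is nevertheless true, and it also follows from (3.5).

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, $\bar z(\tau)$ converges to an optimal pair as $\tau\to+0$, whether or not the optimal pair is unique.*

**Proof.** Let $\bar z(\tau'_\nu)\to z'$ and $\bar z(\tau''_\nu)\to z''$, where $\tau'_\nu,\tau''_\nu\to+0$. By Theorem 3.2, it suffices to show that $z'=z''$. Both points lie in $Z^*$. Put $w'=W(z')$ and $w''=W(z'')$. By (3.1), $\langle z',w''\rangle+\langle z'',w'\rangle=0$. Hence $z'_k=z''_k=0$ whenever $w'_k>0$ or $w''_k>0$.

Let $p(\tau)=\bar z(\tau)/\tau$. Subtracting the equalities (3.5) for $z^*=z'$ and $z^*=z''$, we obtain
$$\langle z'-z'',\Psi(\bar z(\tau))\rangle+\langle w''-w',p(\tau)\rangle=0 .$$
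The difference of these relations at $\tau'_\nu$ and $\tau''_\nu$ is
$$\sum_k(z'_k-z''_k)\big[\Psi(\bar z_k(\tau'_\nu))-\Psi(\bar z_k(\tau''_\nu))\big]+\sum_k(w''_k-w'_k)\big[p_k(\tau'_\nu)-p_k(\tau''_\nu)\big]=0. \tag{3.7}$$

Each term of the second sum has a nonnegative lower limit. By symmetry, it suffices to check this when $w''_k>w'_k$. In that case $\bar z_k\to0$ along both sequences, so $p_kW_k(\bar z)=-\bar z_k\Psi(\bar z_k)\to\kappa$ along both. Thus $p_k(\tau''_\nu)\to\kappa/w''_k$. Since $p_k>0$ and $W_k(\bar z(\tau'_\nu))<w''_k$ for large $\nu$, we also have $\liminf p_k(\tau'_\nu)\ge\kappa/w''_k$.

In the first sum, each term with $z'_k\ne z''_k$ tends to a positive number or to $+\infty$, and the other terms vanish. Hence (3.7) forces $z'=z''$. ∎

Under the original conditions (2.3), the limit is easy to identify. In this case $r(+0)=\int_{-\infty}^0\Phi(u)\,du\le P(1,0)$, so $r$ extends continuously to zero. Convexity and (3.5) give
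$$\sum_k r(\bar z_k(\tau))\le\sum_k r(z_k^*)\qquad\forall z^*\in Z^*.$$
The limit is therefore the unique minimizer of $\sum_k r(z_k)$ on $Z^*$, as is usual for regularization methods [5, 7].

Finally, we show that condition 2 in (2.4) is necessary for Theorem 3.3 and cannot simply be omitted from Theorem 3.2.

**Example 2.** Let $\Psi$ satisfy only condition 1 in (2.4), and take $n=m=1$, $A=1$, $b=c=0$. This pair is proper, with $F^*=0$. System (2.6) has the form
$$\xi=\tau\Psi(\lambda),\qquad\lambda=-\tau\Psi(\xi).$$
It has at most one solution for each $\tau$, by item 2 in the proof of Theorem 3.1.

For $\xi\in(0,a)$, let $\lambda>a$ be the unique root of $\lambda\Psi(\lambda)=-\xi\Psi(\xi)$. Then $(\xi,\lambda)$ solves the system with $\tau=\xi/\Psi(\lambda)=\lambda/|\Psi(\xi)|$. Distinguishing the cases $\lambda\ge2a$ and $\lambda<2a$, we find that
$$\tau\le\max\left\{\frac{\xi}{\Psi(2a)},\ \frac{2a}{|\Psi(\xi)|}\right\}\to0\quad\text{as }\xi\to+0 .$$
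If the trajectory has a finite limit as $\tau\to+0$, then $\xi\Psi(\xi)=-\lambda\Psi(\lambda)$ has a finite limit as $\xi\to+0$. Thus, given condition 1, the trajectory converges for every proper pair if and only if condition 2 holds.

In particular, for $\Psi(s)=s-s^{-3}$ we obtain $\lambda=1/\xi$, $\tau=\xi^2/(1-\xi^4)$, and $r(s)=\frac12(s-1/s)^2$. Then $U=-1$ along the entire trajectory, and (3.3) fails.
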